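# SUPERCONVERGENCE OF THE STATES ALONG THE LAVRENTIEV PATH FOR STATE-CONSTRAINED POISSON CONTROL WITH ARBITRARY ACTIVE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lavrentiev regularization of state-constrained optimal control of the Poisson equation is studied as the regularization parameter $\epsilon$ tends to zero. We consider two and three dimensions, an $L^2$ desired state, and $H^4$ bounds that are strictly satisfied on the boundary. Neither strict complementarity nor any property of the active set is assumed. The states are shown to converge uniformly with order $\frac12+\gamma$, where $\gamma>0$ is a non-explicit constant depending only on the dimension. A planar example shows that the controls admit no such estimate, uniformly over bounded sets of data. If finitely many coefficients of the desired state are random with a smooth, compactly supported density, then expectations of smooth functions of the corresponding state outputs converge with order one and are differentiable at $\epsilon=0$. This justifies their Richardson extrapolation.

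**Mathematics Subject Classification.** 49K40, 49M29, 35J86, 65B05.

*Keywords and phrases.* Duality argument, extrapolation, Lavrentiev regularization, sensitivity, state constraints, superconvergence.

## 1. INTRODUCTION

Pointwise bounds on the state of an elliptic control problem lead to Lagrange multipliers which are measures [2]. We consider the model problem

$$
\left\{\begin{array}{l}
\text{minimize } J(u,y):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\
\text{subject to } -\Delta y=u \text{ in }\Omega,\quad y=0\text{ on }\Gamma,\quad y_a\le y\le y_b\text{ in }\Omega.
\end{array}\right.\tag{$P$}
$$

Its Lavrentiev regularization [11] has square integrable multipliers and reads

$$
\left\{\begin{array}{l}
\text{minimize } J(u,y)\\
\text{subject to } -\Delta y=u \text{ in }\Omega,\quad y=0\text{ on }\Gamma,\quad y_a\le y+\epsilon u\le y_b\text{ in }\Omega.
\end{array}\right.\tag{$P_\epsilon$}
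$$

We denote the solutions by $(\bar u,\bar y)$ and $(u_\epsilon,y_\epsilon)$.

Hintermüller and Yousept [9] proved that the path $\epsilon\mapsto(u_\epsilon,y_\epsilon)$ is locally Lipschitz continuous for $\epsilon>0$. Under strict complementarity they showed that the state is differentiable in $\epsilon$, and they based an extrapolation method on this fact. Their constants blow up as $\epsilon\to0$, which is the regime the method is designed for. In that regime the controls converge with order $\frac12$; see [4,10], and [8] for related estimates for the Moreau–Yosida path. To our knowledge, the only bound for the states that is available without hypotheses on the active set is the one inherited from the controls.

For a linear equation, a better order in a weaker norm would follow from the Aubin–Nitsche duality argument. For variational inequalities this argument fails in general [5]. Here the dual problem is a fourth order problem in the complement of the active set, about which nothing is known. The corresponding question for finite element errors is the first open problem in the survey [1].

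In this paper we prove that a duality gain does hold for the regularization error. Under the assumptions of Section 1.1, which concern only the data, Theorem 3.1 gives

$$
\Big\|\frac{d y_\epsilon}{d\epsilon}\Big\|_{H_0^1(\Omega)\cap C(\bar\Omega)}\le C\epsilon^{-1/2+\gamma}\ \text{ for a.a. }\epsilon,\qquad \|y_\epsilon-\bar y\|_{H_0^1(\Omega)\cap C(\bar\Omega)}\le C\epsilon^{1/2+\gamma}.
$$

The exponent $\gamma>0$ depends only on the dimension, and $C$ is uniform for $y_d$ in bounded subsets of $L^2(\Omega)$. This cannot be deduced from a better uniform estimate for the controls. On a disk, with constant bounds and constant desired states, their error can be as large as $\sqrt\epsilon\,|\log\epsilon|^{-9/4}$ (Proposition 5.1).

Our $\gamma$ is small and not explicit, and we do not prove order one for every individual $y_d$. We do obtain order one, with a first order expansion at $\epsilon=0$, for finitely many outputs averaged over the corresponding coefficients of $y_d$ (Theorem 4.1).

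The obstruction to a duality gain comes from very small parts of the active set on which the multiplier concentrates. The dual solution may concentrate there as well. We show that it then essentially describes a *translation* of that part, and that translations contribute little to the error.

Several tools are borrowed. Translation invariance underlies Frehse's regularity theory for fourth order inequalities [6,7], and the limit case of Lemma 2.1 is due to [3]. We also use Widman's hole-filling [14] and the selection of doubling cubes for a general measure (see [13]). Section 4 follows the distinction between weak and strong errors made by Talay and Tubaro [12].

The rest of this section fixes the assumptions and recalls the results of [9] that we need. Section 2 derives uniform bounds and a dual representation of the sensitivity. The main estimate is proved in Section 3. Section 4 treats extrapolation to $\epsilon=0$, and Section 5 contains the example.

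### 1.1. General assumptions and notation

Throughout, $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain which is convex or of class $C^{1,1}$, with boundary $\Gamma$. We assume $\alpha>0$, $y_d\in L^2(\Omega)$ and

$$
y_a,y_b\in H^4(\Omega),\qquad y_a<y_b\ \text{ on }\bar\Omega,\qquad y_a<0<y_b\ \text{ on }\Gamma.
$$

Recall that $H^4(\Omega)\subset C^{2,1/2}(\bar\Omega)$. We take $0<\epsilon\le1$ and put $(u_0,y_0)=(\bar u,\bar y)$.

The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Constants $c$ depend only on $N$. Constants $C$, and the meaning of "small $\epsilon$", may also depend on $\Omega,\alpha,y_a,y_b$ and an upper bound for $\|y_d\|$.

Let $A$ be the Dirichlet realization of $-\Delta$, and set

$$
S=A^{-1},\qquad T=S+\epsilon I,\qquad L=I+\alpha^{-1}S^2 .
$$

Then $S$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)\cap H_0^1(\Omega)$, and $T$ is an isomorphism of $L^2(\Omega)$. The operator $T^{-1}S=(I+\epsilon A)^{-1}$ is a contraction, and

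$$
\|T\lambda\|^2=\|S\lambda\|^2+2\epsilon\|\nabla S\lambda\|^2+\epsilon^2\|\lambda\|^2. \tag{1.1}
$$

### 1.2. Standard results

We omit the index $\epsilon$ where no confusion can arise. In terms of the adjoint state and multipliers of [9], put $q=-p_\epsilon/\alpha$ and $\mu=(\mu^b_\epsilon-\mu^a_\epsilon)/\alpha$. The optimality system ([9], Thm. 1.1 and (1.8)–(1.9)) becomes

$$
u=q-\epsilon\mu,\qquad q=q_0-S\mu,\qquad q_0:=\alpha^{-1}S(y_d-y), \tag{1.2}
$$

$$
\epsilon^2\mu=(\theta-y_b)^+-(y_a-\theta)^+,\qquad \theta:=y+\epsilon q. \tag{1.3}
$$

Thus $\mu$ is continuous. The function $v:=Tu=\theta-\epsilon^2\mu$ equals $y_b$ where $\mu>0$ and $y_a$ where $\mu<0$. Moreover,

$$
Lu=\alpha^{-1}Sy_d-T\mu. \tag{1.4}
$$

By [9], Corollaries 2.1–2.3, the map $\epsilon\mapsto(u,y,q)$ is locally Lipschitz continuous from $(0,\infty)$ to $L^2(\Omega)\times C(\bar\Omega)^2$. Hence $u$ and $\mu$ are differentiable in $L^2(\Omega)$ for almost all $\epsilon$, and their increments are the integrals of their derivatives. A dot denotes $d/d\epsilon$.

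## 2. REGULARITY OF SOLUTIONS TO $(P_\epsilon)$ FOR VANISHING $\epsilon$

### 2.1. Uniform bounds

**Lemma 2.1.** *We have*

$$
\|\mu\|_{L^1}+\|u\|_{L^\infty}+\|q\|_{L^\infty}+\|S\mu\|_{L^\infty}+\epsilon\|\mu\|_{L^\infty}\le C. \tag{2.1}
$$

*In particular, $\|\nabla S\mu\|\le C$ and $\|\mu\|\le C\epsilon^{-1/2}$. For small $\epsilon$, the mutual distances of $\{\mu>0\}$, $\{\mu<0\}$ and $\Gamma$ are bounded below by a constant $3d>0$.*

*Proof.* Choose $\hat v\in C_c^\infty(\Omega)$ and $\tau>0$ with $y_a+\tau\le\hat v\le y_b-\tau$. The control $\hat u=T^{-1}\hat v$ is feasible, and $\|\hat u\|\le\|A\hat v\|$. Hence $\|u\|+\|y\|_{H^2}+\|q_0\|_{L^\infty}+\|T\mu\|\le C$, and

$$
\tau\|\mu\|_{L^1}\le(\mu,v-\hat v)=(T\mu,u-\hat u)\le C.
$$

Since $y-\epsilon\Delta y=v\le y_b$, the maximum principle gives $y\le y_b+\epsilon\|\Delta y_b\|_{L^\infty}$. On $\{\mu>0\}$ we therefore have $u=(y_b-y)/\epsilon\ge-C$, and so $S\mu=q_0-u-\epsilon\mu\le C$ there. Testing $-\Delta S\mu=\mu$ with $(S\mu-C)^+$ shows that $S\mu\le C$ in $\Omega$. By symmetry $|S\mu|\le C$, and thus $|q|\le C$.

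It follows that $\epsilon\mu=q-u\le C$ on $\{\mu>0\}$, and similarly $\epsilon\mu\ge-C$ on $\{\mu<0\}$. This proves (2.1). The two $L^2$ bounds follow by pairing $\mu$ with $S\mu$ and with $\mu$.

Finally, $y$ is uniformly Hölder continuous. On the three sets it equals $y_b+O(\epsilon)$, $y_a+O(\epsilon)$ and $0$, respectively, which gives the separation. □

### 2.2. Parameter sensitivity

In what follows, $\epsilon$ is a point of differentiability and $\mathcal A=\{\mu\ne0\}$.

**Lemma 2.2.** *The derivatives satisfy*

$$
L\dot u=-T\dot\mu-\mu,\qquad T\dot u=-u\ \text{ on }\mathcal A,\qquad \dot\mu=0\ \text{ on }\Omega\setminus\mathcal A. \tag{2.2}
$$

*Moreover, $\|\dot u\|\le C\epsilon^{-1/2}$, and $\|u_\epsilon-u_{\epsilon'}\|\le C|\epsilon-\epsilon'|^{1/2}$ for all $\epsilon,\epsilon'\in[0,1]$.*

*Proof.* The first equation is the derivative of (1.4). At a point of $\mathcal A$, the value of $v$ is locally constant in $\epsilon$, so $\dot v=T\dot u+u=0$ there. Where $y_a<\theta<y_b$, the value of $\mu$ is locally zero. Where $\theta=y_b$ or $\theta=y_a$, it vanishes at $\epsilon$ and has one sign for all nearby parameters. Its two-sided derivative is therefore zero almost everywhere on these sets. This proves (2.2).

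Consequently,

$$
(L\dot u,\dot u)=(T\dot\mu,T^{-1}u)-(\mu,\dot u).
$$

Here $\|T\dot\mu\|\le C\|\dot u\|+\|\mu\|$ and $\|T^{-1}u\|=\|T^{-1}q_0-\mu\|\le C+\|\mu\|$. Thus $\|\dot u\|\le C(1+\|\mu\|)\le C\epsilon^{-1/2}$.

In particular $u_\epsilon$ has a limit as $\epsilon\to0$, and this limit is feasible for $(P)$. It is optimal, because $T^{-1}\bar y$ is feasible for $(P_\epsilon)$ and tends to $\bar u$. □

**Remark 2.1.** The term $-\mu$ in (2.2) comes from the product rule. It should be added in formula (2.27) of [9].

We now dualize. For $\varphi\in L^2(\Omega)$ with $\|\varphi\|\le1$, let $\pi$ minimize $\frac12(L\pi,\pi)-(S\varphi,\pi)$ subject to $T\pi=0$ on $\mathcal A$. Since $T$ is an isomorphism, there is $\lambda\in L^2(\Omega)$, vanishing outside $\mathcal A$, with

$$
L\pi=S\varphi-T\lambda,\qquad \|\pi\|+\|T\lambda\|\le C. \tag{2.3}
$$

**Lemma 2.3.** *We have $|(\dot y,\varphi)-2(\mu,T\lambda)|\le C$.*

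*Proof.* By (2.2) and (2.3),

$$
(\dot y,\varphi)=(L\dot u,\pi)+(T\dot u,\lambda)=-(\mu,\pi)-(u,\lambda).
$$

Insert $u=q_0-T\mu$ and $\pi=\pi_0-T\lambda$, where $\pi_0=S(\varphi-\alpha^{-1}S\pi)$. The remaining terms satisfy $|(\mu,\pi_0)|\le\|\mu\|_{L^1}\|\pi_0\|_{L^\infty}\le C$ and $|(q_0,\lambda)|\le C\|S\lambda\|\le C$. □

The Cauchy–Schwarz inequality bounds $(\mu,T\lambda)$ by $C\epsilon^{-1/2}$, and our task is to improve this. By symmetry it suffices to treat the contribution of $\{\mu>0\}$. Let $\epsilon$ be small and let $\omega$ be the $2d$-neighbourhood of this set. Then $\mu\ge0$ in $\omega$.

**Lemma 2.4.** *There are $w,z\in H^4(\omega)$ and $f,h\in L^2(\omega)$ such that, in $\omega$,*

$$
\Delta^2w=\mu+f,\qquad \epsilon^2\mu=(2\epsilon\Delta w-w)^+, \tag{2.4}
$$

$$
\Delta^2z=\lambda+h,\qquad \epsilon^2\lambda=\chi_{\{\mu>0\}}(2\epsilon\Delta z-z). \tag{2.5}
$$

*The quantities $\|w\|_{L^\infty}$, $\|\Delta w\|_{L^\infty}$, $\|f\|_{L^2}$, $\|h\|_{L^2}$ and $\int_\omega(|D^2z|^2+\epsilon|\nabla\Delta z|^2+\epsilon^2\lambda^2)$ are bounded by $C$. Moreover,*

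$$
\Big|\int_\omega\mu\,T\lambda-\mathcal I\Big|\le C,\qquad\text{where }\ \mathcal I:=\int_\omega\mu\,(\epsilon\lambda-\Delta z). \tag{2.6}
$$

*Proof.* The operator $K=(I+\epsilon A)(I+2\epsilon A)^{-1}$ is a contraction, and $(I+2\epsilon A)S^2K=TS$. Extend $y_b$ to $H^4(\mathbb R^N)$ and solve $b-2\epsilon\Delta b=y_b$ in $\mathbb R^N$, so that $\|b\|_{H^4}\le C$. Define

$$
k=\alpha^{-1}K(y_d-y),\qquad w=b+S^2(\mu-k),\qquad f=\Delta^2b-k,
$$

$$
h=-K(\varphi-\alpha^{-1}S\pi),\qquad z=S^2(\lambda+h).
$$

By (1.2), $\theta=Tq_0-(S^2+2\epsilon S)\mu$. Hence $w-2\epsilon\Delta w=y_b-\theta$, and (2.4) follows from (1.3). Likewise $z-2\epsilon\Delta z=-T\pi-\epsilon^2\lambda$, which gives (2.5).

The bounds follow from (1.1), (2.1) and (2.3), and the $H^4$ regularity is interior regularity. Finally, $T\lambda=\epsilon\lambda-\Delta z-Sh$ and $\|Sh\|_{L^\infty}\le C$. This yields (2.6). □

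## 3. SUPERCONVERGENCE OF THE STATES

In this section $\mu$ stands for $\mu^+$, extended by zero to $\mathbb R^N$, and $\mu(E)=\int_E\mu$. For a unit vector $e$ we write $w_e=\partial_ew$, and similarly for other functions. For $\zeta\in H^3$ we set

$$
\lambda_\zeta=\epsilon^{-2}\chi_{\{\mu>0\}}(2\epsilon\Delta\zeta-\zeta),\qquad F_\zeta=\Delta^2\zeta-\lambda_\zeta,
$$

$$
\mathcal E(\zeta;E)=\int_E\big(|D^2\zeta|^2+\epsilon|\nabla\Delta\zeta|^2+\epsilon^2\lambda_\zeta^2\big).
$$

Then $\lambda_z=\lambda$ and $F_z=h$. Differentiating (2.4) shows that the translations of $w$ solve the same linearized equation with a different source:

$$
\lambda_{w_e}=\mu_e,\qquad F_{w_e}=f_e. \tag{3.1}
$$

Put $U=\Delta w$. For $\eta\in C^1_c(\omega)$, integration by parts gives

$$
\int\eta\,\Delta U\,U_e=\int\Big(\tfrac12\eta_e|\nabla U|^2-U_e\nabla\eta\cdot\nabla U\Big),\qquad\int\eta\mu\mu_e=-\tfrac12\int\eta_e\mu^2 .
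$$

Since $\Delta U=\mu+f$, we obtain

$$
\Big|\int\eta\mu U_e\Big|+\epsilon\Big|\int\eta\mu\mu_e\Big|\le2\int|\nabla\eta|\big(|\nabla U|^2+\epsilon\mu^2\big)+\int|\eta f|\,|\nabla U|. \tag{3.2}
$$

This inequality is the reason why translations contribute little to $\mathcal I$.

### 3.1. Concentration of the multiplier

Let $\delta=\sqrt\epsilon$. Where the multiplier has little mass, it is also small pointwise.

**Lemma 3.1.** *If $0<\tau\le1$ and $\mu(B_\delta(x))\le\tau\delta^{N-2}$, then $\epsilon\mu(x)\le C(\tau^{2/5}+\delta^{1/2})$.*

*Proof.* We may assume $\mu(x)>0$. The function $g=2\epsilon\Delta w-w$ satisfies $g^+=\epsilon^2\mu$ and $-\Delta g\le C+2\epsilon|f|$. For $\rho\le\delta$, the mean value formula yields

$$
\epsilon^2\mu(x)\le c\rho^{-N}\epsilon^2\mu(B_\rho(x))+C\rho^2+C\epsilon\rho^{1/2}.
$$

Take $\rho=\delta\tau^{1/5}$. □

For a dyadic cube $Q$, let $r_Q$ be its side length, $aQ$ its concentric dilate, and $Q^{(j)}$ its dyadic ancestor of side $2^jr_Q$. Define

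$$
m(Q)=r_Q^{2-N}\mu(3Q),\qquad m^*(Q)=\sum_{j\ge0}2^{-j}m(Q^{(j)}).
$$

Testing $\Delta U=\mu+f$ with a cutoff function shows that $m(Q)\le C$ for small cubes. For large cubes this follows from (2.1). Hence $m^*\le C$ as well. We call $Q$ *doubling* if $m^*(Q)\le4m(Q)$.

We introduce a small parameter $t$ and a family of cubes by

$$
\epsilon=t^{200},\qquad \mathcal F=\big\{Q\text{ doubling}:\ t^{90}\le r_Q\le t^{68},\ m(Q)\ge t^{13}\big\}.
$$

No attempt is made to optimize these exponents. The cubes of $\mathcal F$ have at most $c|\log t|$ different sizes. Let $r_0$ be the dyadic length in $[t^{90},2t^{90})$, and let $n=\lfloor\log_2(1/t)\rfloor$.

**Lemma 3.2.** *For small $t$ the following hold.*

(i) *Every dyadic cube $Q'$ of side $r_0$ with $m(Q')\ge t^{11}$ is contained in at least $n$ cubes of $\mathcal F$.*

(ii) *For all $G\in L^2(\mathbb R^N)$,*

$$
\sum_{Q\in\mathcal F}|Q|^{-1/5}\|G\|_{L^{5/3}(5Q)}^2\le c\|G\|_{L^2}^2.
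$$

*Proof.* (i) We always have $m^*(Q^{(1)})\ge\frac12m^*(Q)$. Also $m^*(Q)=m(Q)+\frac12m^*(Q^{(1)})$, so $m^*(Q^{(1)})\ge\frac32m^*(Q)$ if $Q$ is not doubling.

Ascend from $Q'$ until the $n$-th doubling cube is reached. After $i$ non-doubling cubes have been passed, $m^*\ge t^{12}(3/2)^i$. Since $m^*\le C$, we get $i\le21\log_2(1/t)$. So the ascent ends at a side length of at most $t^{68}$, and each doubling cube on the way has $m\ge t^{12}/4\ge t^{13}$.

(ii) Let $Q,Q_0\in\mathcal F$ with $Q_0=Q^{(j)}$. Then $4m(Q)\ge2^{-j}m(Q_0)$, that is,

$$
\mu(3Q)\ge\tfrac14\,2^{-j(N-1)}\mu(3Q_0).
$$

For fixed $Q_0$ and $j$, the cubes $3Q$ lie in $3Q_0$ and have bounded overlap. Hence there are at most $c2^{j(N-1)}$ of them, and

$$
\sum_{Q\in\mathcal F,\,Q\subset Q_0}|Q|\le c|Q_0|.
$$

By the layer cake formula, this packing condition implies $\sum_{\mathcal F}|Q|\inf_Q\Psi\le c\int\Psi$ for every $\Psi\ge0$. Take $\Psi=(\mathcal M|G|^{5/3})^{6/5}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. The assertion follows from the boundedness of $\mathcal M$ on $L^{6/5}$. □

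### 3.2. Approximation by translations

Fix $Q\in\mathcal F$ and write $r=r_Q$, $m=m(Q)$. We map $Q$ to the unit cube and replace

$$
\epsilon,\ w,\ \mu,\ f,\ \zeta\qquad\text{by}\qquad r^{-2}\epsilon,\ \ \frac{w}{mr^2},\ \ \frac{r^2\mu}{m},\ \ \frac{r^2f}{m},\ \ r^{N/2-2}\zeta .
$$

This leaves (2.4), (3.1), (3.2) and $\mathcal E$ unchanged. Put $H=C_1/m$, where $C_1$ bounds $m$ and the original $|U|+\epsilon\mu$. For small $t$, the scaled quantities satisfy on $5Q$

$$
\mu(3Q)=1,\quad \mu(5Q)\le c,\quad \|f\|_{L^2}\le1,\quad |U|+\epsilon\mu\le H,\quad H\ge1,\quad \epsilon H\le t^2. \tag{3.3}
$$

Indeed, the scaled norm of $f$ is at most $Cr^{1/2}/m\le Ct^{21}$, and the scaled $\epsilon H$ is at most $Ct^{20-13}$.

Fix $\eta\in C_c^\infty(4Q)$ with $0\le\eta\le1$ and $\eta=1$ on $3Q$. Let

$$
\mu_\eta=\int\eta\mu\in[1,c],\qquad x_0=\mu_\eta^{-1}\int\eta\mu\,x .
$$

**Lemma 3.3.** *In the scaled variables there are a symmetric matrix $M$ and a function $w'$ with $\nabla w=M(x-x_0)+\nabla w'$ and*

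$$
\|\nabla w'\|_{L^\infty(5Q)}+\|D^2w'\|_{L^{5/2}(5Q)}\le c. \tag{3.4}
$$

*Moreover,*

$$
\|\nabla U\|_{L^2(4Q)}^2+\epsilon\|\mu\|_{L^2(5Q)}^2+\epsilon\|D^2U\|_{L^2(4Q)}^2\le cH. \tag{3.5}
$$

*Proof.* Let $G$ be the fundamental solution of $\Delta^2$. It is a multiple of $|x|^2\log|x|$ for $N=2$ and of $|x|$ for $N=3$. In the original variables write $w=G*\mu+W$. Then $\Delta^2W=f$, so $W$ is bounded in $C^{2,1/2}$ within distance $d$ of $\{\mu>0\}$. We estimate three contributions after scaling.

- The Hessian of $W$ oscillates on $5Q$ by at most $Cr^{1/2}/m\le1$.
- Since $|D^3G|\le c|x|^{1-N}$, the part of $\mu$ outside $3Q^{(2)}$ has a potential whose third derivatives on $5Q$ are bounded by $c\,m^*(Q)/m\le c$.
- The part of $\mu$ inside $3Q^{(2)}$ has mass at most $c$. Its potential satisfies (3.4), because $\nabla G\in L^\infty_{\rm loc}$ and $D^2G\in L^{5/2}_{\rm loc}$. For $N=2$ the scaling of $G$ only adds a quadratic polynomial.

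Thus $w=P+w'$, where $P$ is a quadratic polynomial and $w'$ satisfies (3.4).

The function $U'=\Delta w'$ differs from $U$ by a constant. Hence $\|U'\|_{L^2(5Q)}\le c$ and $|U'|\le cH$. Testing $\Delta U'=\mu+f$ with $U'$ times a squared cutoff function gives the first bound in (3.5). The second follows from (3.3), and the third from interior regularity.

Finally, $\mu\,w_e=\epsilon\mu(2U_e-\epsilon\mu_e)$ by (3.1). So (3.2) and (3.5) give $|\int\eta\mu\nabla w|\le c\epsilon H\le c$. Therefore

$$
\mu_\eta|\nabla P(x_0)|=\Big|\int\eta\mu\nabla P\Big|\le c.
$$

We may thus move the affine part of $P$ at $x_0$ into $w'$ and take $M=D^2P$. □

The next lemma is the key step. Up to a translation, it bounds the energy of a linearized solution by a norm of its Hessian with an exponent below two, plus small terms.

**Lemma 3.4.** *Let $Q\in\mathcal F$, $V_0\in\mathbb R^N$ and $\zeta=z-V_0\cdot\nabla w$. There is $V\in\mathbb R^N$ such that, in the original variables,*

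$$
\mathcal E(\zeta-V\cdot\nabla w;3Q)+m(Q)\mu(3Q)|V|^2\le c\sigma^2,
$$

*where*

$$
\sigma^2=|Q|^{-1/5}\|D^2\zeta\|_{L^{5/3}(5Q)}^2+t^2\mathcal E(\zeta;5Q)+r_Q^4\|h\|_{L^2(5Q)}^2+r_Q^2|V_0|^2\|f\|_{L^2(5Q)}^2 .
$$

*Proof.* We use the scaled variables, in which $m(Q)\mu(3Q)|V|^2$ becomes $|V|^2$. Write $F=F_\zeta$. By (3.1),

$$
\|D^2\zeta\|_{L^{5/3}(5Q)}+t\,\mathcal E(\zeta;5Q)^{1/2}+\|F\|_{H^{-1}(5Q)}\le c\sigma .
$$

The symbol $O(\sigma)$ denotes a quantity bounded by $c\sigma$. Split $\zeta=\ell+\zeta'$, with $\ell$ affine and $\|\zeta'\|_{W^{2,5/3}(5Q)}=O(\sigma)$. Since $N\le3$, also $\zeta'=O(\sigma)$ in $L^\infty\cap H^1$.

*Step 1: the value of $\ell$.* On $\{\mu>0\}$ we have $\zeta=2\epsilon\Delta\zeta-\epsilon^2\lambda_\zeta$. By (3.3) and (3.5),

$$
\int_{4Q}\mu|\zeta|\le c(\epsilon H)^{1/2}\mathcal E(\zeta;5Q)^{1/2}=O(\sigma).
$$

Hence

$$
\int_{4Q}\mu|\ell|=O(\sigma),\qquad \ell(x_0)=O(\sigma). \tag{3.6}
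$$

*Step 2: the gradient of $\ell$.* Put $Z=\Delta\zeta$. Both $\lambda_\zeta(w_e-2\epsilon U_e)$ and $\mu_e(\zeta-2\epsilon Z)$ equal $-\epsilon^2\lambda_\zeta\mu_e$. Therefore

$$
\int\eta(\lambda_\zeta w_e-\mu_e\zeta)=2\epsilon\int\eta(\lambda_\zeta U_e-\mu_eZ). \tag{3.7}
$$

Let $\Lambda=2\nabla\eta\cdot\nabla+\Delta\eta$. Since $\lambda_\zeta=\Delta Z-F$ and $\mu_e=\Delta U_e-f_e$, the right-hand side of (3.7) equals

$$
2\epsilon\Big(-\int U_e\,\Lambda Z-\langle F,\eta U_e\rangle-\int f\,\partial_e(\eta Z)\Big).
$$

By (3.5), this is bounded by $c(\epsilon H)^{1/2}\big(\mathcal E(\zeta;5Q)^{1/2}+\|F\|_{H^{-1}}\big)=O(\sigma)$.

For the left-hand side, introduce the dipole moment

$$
D=\int\eta\lambda_\zeta\,(x-x_0)=\int\Delta\zeta\,\Delta\big(\eta(x-x_0)\big)-\langle F,\eta(x-x_0)\rangle=O(\sigma).
$$

Inserting $w_e=Me\cdot(x-x_0)+w'_e$ and $\zeta=\ell+\zeta'$, we find that the left-hand side of (3.7) is

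$$
e\cdot(MD+\mu_\eta\nabla\ell)+\int\mu\,\ell\,\eta_e+\int\eta(\lambda_\zeta w'_e-\mu_e\zeta').
$$

The first integral is $O(\sigma)$ by (3.6). In the second we use $\lambda_\zeta=\Delta^2\zeta'-F$ and $\mu_e=\Delta^2w'_e-f_e$. The terms $\eta\,\Delta\zeta'\Delta w'_e$ cancel, and there remains

$$
\int\big(\Delta\zeta'\,\Lambda w'_e+\Delta w'\,\partial_e\Lambda\zeta'\big)-\langle F,\eta w'_e\rangle-\int f\,\partial_e(\eta\zeta').
$$

This is $O(\sigma)$ by (3.4), because $5/3$ and $5/2$ are conjugate exponents. Thus $MD+\mu_\eta\nabla\ell=O(\sigma)$.

Set $V=-D/\mu_\eta$. Then $V=O(\sigma)$ and $\nabla\ell-MV=O(\sigma)$. Note that no bound on $M$ or on its inverse has been used. The function

$$
\zeta_1:=\zeta-V\cdot\nabla w=\ell(x_0)+(\nabla\ell-MV)\cdot(x-x_0)+\zeta'-V\cdot\nabla w'
$$

is therefore $O(\sigma)$ in $H^1(4Q)$.

*Step 3: the energy.* Put $F_1=F_{\zeta_1}=F-V\cdot\nabla f$. Then $\|F_1\|_{H^{-1}}=O(\sigma)$. Moreover,

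$$
\epsilon\|\Delta\zeta_1\|^2_{L^2(4Q)}\le c\epsilon\big(\mathcal E(\zeta;5Q)+H|V|^2\big)\le c\sigma^2 .
$$

Multiply the identity $\lambda_{\zeta_1}(\zeta_1-2\epsilon\Delta\zeta_1+\epsilon^2\lambda_{\zeta_1})=0$ by $\eta^4$ and integrate. This gives

$$
\int D^2\zeta_1:D^2(\eta^4\zeta_1)+2\epsilon\int\nabla\Delta\zeta_1\cdot\nabla(\eta^4\Delta\zeta_1)+\epsilon^2\int\eta^4\lambda_{\zeta_1}^2=\langle F_1,\eta^4(\zeta_1-2\epsilon\Delta\zeta_1)\rangle .
$$

Young's inequality now yields

$$
\mathcal E(\zeta_1;3Q)\le c\big(\|\zeta_1\|_{H^1(4Q)}^2+\epsilon\|\Delta\zeta_1\|_{L^2(4Q)}^2+\|F_1\|_{H^{-1}}^2\big)\le c\sigma^2 .\qquad\square
$$

We return to the original variables. For $Q\in\mathcal F$ let

$$
\kappa_Q=t^{13}\,(r_Q/t^{68})^{1/22}\,\mu(3Q),
$$

$$
\beta_Q^2=\min_{V\in\mathbb R^N}\big\{\mathcal E(z-V\cdot\nabla w;3Q)+\kappa_Q|V|^2\big\}+r_Q^4\|h\|_{L^2(3Q)}^2,
$$

and let $V_Q$ be the minimizer. For small $t$,

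$$
t^{14}\mu(3Q)\le\kappa_Q\le m(Q)\mu(3Q),\qquad r_Q^2\|f\|_{L^2(\omega)}^2\le\kappa_Q. \tag{3.8}
$$

The last inequality holds because $\kappa_Q\ge t^{27}r_Q$ and $r_Q\le t^{68}$.

Let $\mathcal F_j$ consist of those $Q\in\mathcal F$ that are contained in exactly $j$ cubes of $\mathcal F$, counting $Q$ itself.

**Lemma 3.5.** *There is $\gamma_1>0$, depending only on $N$, such that for small $t$*

$$
\sum_{Q\in\mathcal F_n}\beta_Q^2\le C\,t^{2\gamma_1}|\log t|.
$$

*Proof.* Fix $Q_0\in\mathcal F$, and put $V_0=V_{Q_0}$ and $\zeta=z-V_0\cdot\nabla w$. If $Q\in\mathcal F$ is properly contained in $Q_0$, then $5Q\subset3Q_0$. Take $V$ and $\sigma=\sigma_Q$ from Lemma 3.4 and use $V_0+V$ in the definition of $\beta_Q$. By (3.8),

$$
\beta_Q^2\le c\sigma_Q^2+2\kappa_Q|V_0|^2 .
$$

We sum over these $Q$.

- By Lemma 3.2(ii), applied to $|D^2\zeta|\chi_{3Q_0}$, the first terms of $\sigma_Q^2$ add up to at most $c\,\mathcal E(\zeta;3Q_0)$.
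- The second terms add up to at most $ct^2|\log t|\,\mathcal E(\zeta;3Q_0)$.
- All other terms form geometric series over the scales. By (3.8), their sum is at most $c\big(r_{Q_0}^4\|h\|_{L^2(3Q_0)}^2+\kappa_{Q_0}|V_0|^2\big)$.

Hence there is $c_0=c_0(N)>1$ with

$$
\sum_{Q\in\mathcal F,\,Q\subset Q_0}\beta_Q^2\le c_0\,\beta_{Q_0}^2 .
$$

Let $\Sigma_j=\sum_{i\ge j}\sum_{\mathcal F_i}\beta_Q^2$. Summing over $Q_0\in\mathcal F_j$ gives $\Sigma_j\le c_0(\Sigma_j-\Sigma_{j+1})$. Thus $\Sigma_n\le(1-1/c_0)^{n-1}\Sigma_1$. The choice $V=0$ and Lemma 2.4 show that $\Sigma_1\le C|\log t|$. Since $n=\lfloor\log_2(1/t)\rfloor$, the lemma follows. □

### 3.3. The sensitivity estimate

**Theorem 3.1.** *Under the assumptions of Section 1.1 there is $\gamma\in(0,\frac12)$, depending only on $N$, such that*

$$
\|\dot y_\epsilon\|_{H_0^1(\Omega)\cap C(\bar\Omega)}\le C\epsilon^{-1/2+\gamma}\qquad\text{for almost all }\epsilon\in(0,1).
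$$

*Consequently,*

$$
\|y_\epsilon-y_{\epsilon'}\|_{H_0^1(\Omega)\cap C(\bar\Omega)}\le C|\epsilon-\epsilon'|^{1/2+\gamma}\qquad\text{for all }\epsilon,\epsilon'\in[0,1].
$$

*In particular, $y_\epsilon$ converges to $\bar y$ with order $\frac12+\gamma$.*

*Proof.* By Lemma 2.2 it suffices to consider small $\epsilon$. We estimate the integral $\mathcal I$ of (2.6). Let $\{\eta_{Q'}\}$ be a nonnegative smooth partition of unity, indexed by the dyadic cubes of side $r_0$, with $\operatorname{supp}\eta_{Q'}\subset2Q'$ and $|\nabla\eta_{Q'}|\le c/r_0$.

Suppose first that $m(Q')<t^{11}$. Then $\mu(B_\delta(x))\le2t\delta^{N-2}$ for $x\in2Q'$, and Lemma 3.1 gives $\epsilon\mu\le Ct^{2/5}$ there. By (2.1), the $L^2$ norm of $\mu$ on the union of these cubes $2Q'$ is at most $C\epsilon^{-1/2}t^{1/5}$. The same bound holds for their total contribution to $\mathcal I$.

By Lemma 3.2(i), every other cube $Q'$ lies in exactly one $Q\in\mathcal F_n$. With $\zeta_Q=z-V_Q\cdot\nabla w$, we have

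$$
\epsilon\lambda-\Delta z=(\epsilon\lambda_{\zeta_Q}-\Delta\zeta_Q)+V_Q\cdot\nabla(\epsilon\mu-U).
$$

We multiply by $\eta_{Q'}\mu$, integrate, and sum over the cubes $Q'\subset Q$ in question. The first term contributes at most

$$
c\|\mu\|_{L^2(3Q)}\,\beta_Q\le C\epsilon^{-1/2}\mu(3Q)^{1/2}\beta_Q .
$$

In the original variables, (3.5) gives $\int_{3Q}(|\nabla U|^2+\epsilon\mu^2)\le C\mu(3Q)$. By (3.2), the second term therefore contributes at most

$$
C|V_Q|\big(r_0^{-1}\mu(3Q)+\mu(3Q)^{1/2}\big)\le C|V_Q|\,r_0^{-1}\mu(3Q)\le C\epsilon^{-1/2}t^{3}\mu(3Q)^{1/2}\beta_Q .
$$

Here we used $\mu(3Q)\ge r_0^2$, $r_0^{-1}\le t^{10}\epsilon^{-1/2}$, and $|V_Q|\mu(3Q)^{1/2}\le t^{-7}\beta_Q$, which follows from (3.8).

Since $\sum_{\mathcal F}\mu(3Q)\le C|\log t|$, Lemma 3.5 and the Cauchy–Schwarz inequality give

$$
|\mathcal I|\le C\epsilon^{-1/2}\big(t^{1/5}+t^{\gamma_1}|\log t|\big).
$$

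The lower bound $y_a$ is treated in the same way. By Lemmas 2.3 and 2.4, taking the supremum over $\varphi$ yields $\|\dot y\|\le C\epsilon^{-1/2+\gamma_2}$ with $\gamma_2=\gamma_2(N)\in(0,\frac12)$.

Lemma 2.2 gives $\|\dot y\|_{H^2}\le C\epsilon^{-1/2}$. Interpolation and the embedding $H^{7/4}(\Omega)\subset H^1(\Omega)\cap C(\bar\Omega)$ prove the first assertion with $\gamma=\gamma_2/8$. The second follows by integration in $\epsilon$. □

## 4. EXTRAPOLATION TO $\epsilon=0$

From now on $\mu$ is again the signed multiplier. By Lemmas 2.1 and 2.2, as $\epsilon\to0$ it converges weakly\* to a measure $\bar\mu=\bar\mu^b-\bar\mu^a$. The measures $\bar\mu^b,\bar\mu^a\ge0$ are supported in $\{\bar y=y_b\}$ and $\{\bar y=y_a\}$, respectively, and

$$
L\bar u=\alpha^{-1}Sy_d-S\bar\mu,\qquad S\mu\rightharpoonup S\bar\mu\ \text{ in }H_0^1(\Omega),\qquad \bar u\in H_0^1(\Omega)\cap L^\infty(\Omega).
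$$

In particular, the $H^{-1}$–$H_0^1$ pairing $\langle\bar\mu,\bar u\rangle$ is defined. Let $\mathcal V(\epsilon)=J(u_\epsilon,y_\epsilon)$.

**Lemma 4.1.** *We have $|\mathcal V(\epsilon)-\mathcal V(0)|\le C\epsilon$ and*

$$
\lim_{\epsilon\downarrow0}\frac{\mathcal V(\epsilon)-\mathcal V(0)}{\epsilon}=\alpha\langle\bar\mu,\bar u\rangle .
$$

*Proof.* By (1.4) and (2.2), $\dot{\mathcal V}=-\alpha(T\mu,\dot u)=\alpha(\mu,u)$, which is bounded by (2.1). Furthermore,

$$
(\mu,u)\le(\nabla S\mu,\nabla q_0)-\|\nabla S\mu\|^2,
$$

and $q_0$ converges strongly in $H_0^1(\Omega)$. Weak lower semicontinuity gives $\limsup(\mu,u)\le\langle\bar\mu,\bar u\rangle$. This is the required upper bound.

For the lower bound, fix $0<\vartheta<1$ and put $\tau=\vartheta\epsilon$. Define

$$
\nu^{a}=(I+\tau A)^{-1}\bar\mu^{a},\qquad \nu^{b}=(I+\tau A)^{-1}\bar\mu^{b},\qquad \nu=\nu^b-\nu^a .
$$

Then $\nu^a,\nu^b\ge0$ belong to $L^2(\Omega)$. Since $\Delta(y_b-\bar y)$ is bounded, the maximum principle gives $(I+\tau A)^{-1}(y_b-\bar y)\le y_b-\bar y+C\tau$. Hence $(\nu^b,y_b-\bar y)\le C\tau$, and likewise $(\nu^a,\bar y-y_a)\le C\tau$.

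With $\xi=u_\epsilon-\bar u$, optimality of $\bar u$ and feasibility of $u_\epsilon$ give

$$
\alpha^{-1}\big(\mathcal V(\epsilon)-\mathcal V(0)\big)\ge\tfrac12\|\xi\|^2-(S\bar\mu,\xi),\qquad 0\ge(T\nu,\xi)+\epsilon(\nu,\bar u)-C\tau .
$$

Add these inequalities and use $T\nu-S\bar\mu=(\epsilon-\tau)\nu$. It follows that

$$
\alpha^{-1}\big(\mathcal V(\epsilon)-\mathcal V(0)\big)\ge\epsilon(\nu,\bar u)-\tfrac12\epsilon^2\|\nu\|^2-C\vartheta\epsilon .
$$

Because $\bar\mu\in H^{-1}(\Omega)$, the spectral theorem shows that $\nu\to\bar\mu$ in $H^{-1}(\Omega)$ and $\tau\|\nu\|^2\to0$. Divide by $\epsilon$, let $\epsilon\to0$, and then let $\vartheta\to0$. □

Fix $y_d^0,\varphi_1,\dots,\varphi_l\in L^2(\Omega)$. For $s\in\mathbb R^l$ consider the desired state and the outputs

$$
y_d(s)=y_d^0+\sum_{i=1}^ls_i\varphi_i,\qquad Y_\epsilon(s)=\big((y_\epsilon(s),\varphi_i)\big)_{i=1}^l .
$$

**Theorem 4.1.** *Let the assumptions of Section 1.1 hold. Let $\varrho\in C_c^1(\mathbb R^l)$ be a probability density, let $\Phi\in C^2(\mathbb R^l)$, and put $E(\epsilon)=\int\Phi(Y_\epsilon(s))\varrho(s)\,ds$. Then*

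$$
E(\epsilon)=E(0)+\epsilon\,\alpha\int\langle\bar\mu(s),\bar u(s)\rangle\,\operatorname{div}_s\!\big(\varrho\,\nabla\Phi(Y_0)\big)\,ds+o(\epsilon).
$$

*In particular, for every fixed $\kappa\in(0,1)$,*

$$
\frac{E(\kappa\epsilon)-\kappa E(\epsilon)}{1-\kappa}=E(0)+o(\epsilon).
$$

*Proof.* The feasible set does not depend on $s$, and $y_\epsilon$ is a nonexpansive function of $y_d$. Hence the optimal value is continuously differentiable in $s$, with $\partial_{s_i}\mathcal V(\epsilon,s)=(y_d(s)-y_\epsilon(s),\varphi_i)$. Therefore

$$
Y_\epsilon-Y_0=-\nabla_s\big(\mathcal V(\epsilon,s)-\mathcal V(0,s)\big).
$$

By Theorem 3.1, $|Y_\epsilon-Y_0|^2=O(\epsilon^{1+2\gamma})$ uniformly on the support of $\varrho$. The vector field $\varrho\nabla\Phi(Y_0)$ is Lipschitz continuous and has compact support. Taylor's formula and integration by parts give

$$
E(\epsilon)-E(0)=\int\big(\mathcal V(\epsilon,s)-\mathcal V(0,s)\big)\operatorname{div}_s\!\big(\varrho\nabla\Phi(Y_0)\big)\,ds+O(\epsilon^{1+2\gamma}).
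$$

Lemma 4.1 and dominated convergence complete the proof. □

## 5. AN EXAMPLE

We show that Theorem 3.1 has no counterpart for the controls.

**Proposition 5.1.** *Let $\Omega\subset\mathbb R^2$ be the unit disk, $\alpha=1$, $y_a=-1$ and $y_b=1$. There is a bounded interval of constant desired states $y_d\equiv s$ on which, for all small $\epsilon$,*

$$
\sup_s\|u_\epsilon(s)-\bar u(s)\|\ge C^{-1}\sqrt\epsilon\,|\log\epsilon|^{-9/4}.
$$

*Proof.* Without constraints the solution is $(s\hat u,s\hat y)$, where $\hat u=S(1-\hat y)$ and $\hat y=S\hat u$. Since $S$ has norm $\frac14$ on $L^\infty(\Omega)$, we have $|\hat y|\le\frac1{15}$. So $\hat u>0$ in $\Omega$, and $\hat y$ is positive, radial and strictly decreasing. Let $s_0=1/\hat y(0)$ and consider $0\le s\le s_0+1$.

By (1.4) and (2.1),

$$
\|y_\epsilon-s\hat y\|_{L^\infty}\le C\|T\mu\|\le C\|\mu\|_{L^1}^{1/2}.
$$

The mass $\|\mu\|_{L^1}$ is continuous in $s$ and vanishes at $s=0$. Since $y_\epsilon\le1$, it is bounded away from zero at $s=s_0+1$. We may therefore choose $s=s(\epsilon)$ such that

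$$
\|\mu\|_{L^1}=a:=|\log\epsilon|^{-3}.
$$

Then, as $\epsilon\to0$, the lower bound is inactive, $s\to s_0$, and the supports of $\mu$ and $\bar\mu$ shrink to the origin.

Lemma 3.1 gives $\epsilon\mu\to0$ uniformly. The logarithmic bound on the Green function gives $0\le S\mu\le C(a+\epsilon)|\log\epsilon|\to0$. Hence

$$
\Delta\theta=-q+2\epsilon\mu+\epsilon(y-s)\to-s_0\hat u\quad\text{uniformly},
$$

and $\Delta\theta\le-C^{-1}$ in $B_{1/2}$. Since $\theta$ is radial, $\{\mu>0\}$ is a disk $B_\rho$. Comparison gives $\epsilon^2\mu\ge C^{-1}(\rho^2-|x|^2)$ there. Integrating, we obtain

$$
\rho\le\rho_1:=C(\epsilon^2a)^{1/4}.
$$

By (1.2) and Lemmas 2.1 and 2.2,

$$
\bar u-u_\epsilon=\epsilon\mu+S\mu-S\bar\mu+O(\sqrt\epsilon)\quad\text{pointwise},\qquad \|S\mu-S\bar\mu\|\le C\sqrt\epsilon .
$$

Test the second relation with the Laplacian of a fixed cutoff function which equals one on $B_{1/2}$. This shows that $\bar\mu(\Omega)\le a+C\sqrt\epsilon\le2a$. Therefore

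$$
\int_{B_{\rho_1}}(\bar u-u_\epsilon)\ge\epsilon a-C\rho_1^2\big(a|\log\epsilon|+\sqrt\epsilon\big)\ge\tfrac12\epsilon a .
$$

By the Cauchy–Schwarz inequality, $\|\bar u-u_\epsilon\|\ge C^{-1}\epsilon a/\rho_1$. Since $\epsilon a/\rho_1$ is a constant multiple of $\sqrt\epsilon\,a^{3/4}$, the proposition follows. □

## 6. CONCLUSION

For the Poisson equation with bounds as in Section 1.1, the sensitivity of the state is smaller by a power of $\epsilon$ than the estimate for the control predicts, whatever the shape of the active set. The constants are uniform down to $\epsilon=0$ and over bounded sets of desired states. The gain rests on translation invariance: where the multiplier concentrates, the dual solution mainly displaces it, and a displacement is almost invisible in the error. For outputs averaged as in Theorem 4.1, the full order one is attained, and extrapolation to $\epsilon=0$ removes the leading error term. Whether the states converge with order one for every individual desired state remains open.
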